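\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fp}{fp}

\title{The sharp pole order in the input-output\\ continuous-time Willems' lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lopez, M\"uller and Rapisarda represent continuous-time trajectories as time-varying combinations of finitely many shifts of measured data. They assume that a matrix of input-output derivatives of order up to $L$, with $L$ at least the lag, has maximal rank at all times. We determine what holds when only the input is assumed persistently exciting, in the sense that its own matrix of shifted derivatives always has full row rank. Consider smooth, noise-free data of a controllable system with order $n$ and controllability index $\nu$. With excitation of order $L+n+1$, rank is lost only at isolated times, and every smooth trajectory is generated by a distributional coefficient with poles of order at most $L+n+\nu$. On a bounded interval, the smallest relevant singular value is below $\varepsilon$ for a total time $O(\varepsilon^{1/(L+n+\nu)})$. Both exponents are sharp for every such system, every shift length and arbitrarily high excitation order: multisine data attain them, given one shift more than the excitation requires. With excitation of order $L+n$, even distributional coefficients can fail to exist.
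\end{abstract}

\section{Introduction}
Willems' lemma \cite{WRM} has two parts. The first says that data of sufficient rank span the finite trajectories of a discrete-time linear system. The second says that, for a controllable system, a persistently exciting input forces this rank. The required order of excitation cannot be lowered \cite{SWC}, and quantitative versions bound the smallest relevant singular value of the data matrix from below \cite{Cou,Ber}.

In continuous time, finitely many shifts of the data span all trajectories if the coefficients are allowed to vary in time. This was shown in \cite{LM} for measured states and in \cite{LMR} for inputs and outputs. The data matrix then depends on time, and it is required to have maximal rank at every instant. For input-state data, piecewise constant inputs achieve this when the shift length is non-pathological \cite{LM,WBW}. Such inputs are of no use in \cite{LMR}, where the data matrix contains input derivatives. There the rank condition is a hypothesis, and its relation to persistency of excitation is left open \cite[Remark~2]{LMR}. Conditions on the input alone are known for other continuous-time formulations, based on linear independence of functions \cite{RCW}, Gramians \cite{SFRW}, suitably chosen samples \cite{YL} or integral operators \cite{EZW}. They do not control the rank of the shifted data matrix at every instant.

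We impose the rank condition of \cite{LMR} on the input only, and we determine how far their representation extends under this assumption. The answer is governed by the integer
\begin{equation}\label{eq:N}
N:=L+n+\nu ,
\end{equation}
where $L$ is the highest derivative in the data matrix, $n$ is the system order and $\nu$ is the controllability index. For smooth, noise-free data of a controllable system we prove the following.
\begin{itemize}
\item Under excitation of order $L+n+1$, the smallest relevant singular value vanishes to order at most $N$. It is below $\varepsilon$ for a total time $O(\varepsilon^{1/N})$ on a bounded interval, uniformly over data with given excitation level and derivative bounds (Theorem~\ref{th:upper}).
\item The equations of \cite{LMR} then describe the whole behavior, if the coefficient is read as a distribution. Poles of order $N$ suffice for smooth trajectories. The shift length and the initial state are arbitrary (Corollary~\ref{cor:lemma}).
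\item For every system and every excitation order $K\ge L+n+1$, some multisine data force poles of order $N$. With excitation of order $L+n$, the representation can fail even for distributions. Both constructions use at least one shift more than the excitation requires (Theorem~\ref{th:lower}).
\end{itemize}
Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves the upper and lower bounds and compares them with earlier work. Section~\ref{sec:sim} draws the consequences for simulation, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
Smooth means $C^\infty$, and $\partial:=\frac{d}{dt}$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $|I|$ is the length of an interval $I$. The $k$-th largest singular value of a matrix is $s_k(\cdot)$, taken as zero if the rank is below $k$. For fixed $T>0$ and $M\in\mathbb{N}$, and a signal $f$, we write
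\begin{align*}
\mH(f)(t)&:=\begin{bmatrix} f(t)& f(t+T)&\cdots& f(t+MT)\end{bmatrix},\\
J_k(f)&:=\col(f,f^{(1)},\ldots,f^{(k)}),\\
\mH_k(f)&:=\mH(J_k(f)).
\end{align*}

A distribution has \emph{order at most $k$} if, on test functions supported in any fixed compact set, it is bounded in the $C^k$ norm. Measures and locally integrable functions have order zero. For $k\ge1$, the finite part
\[
\fp t^{-k}:=\tfrac{(-1)^{k-1}}{(k-1)!}\,\partial^k\log|t|
\]
has order at most $k$ and satisfies $t^k\fp t^{-k}=1$ \cite[Section~3.2]{Hor}. We set $\fp t^0:=1$. For every distribution $f$, the equation $t^kg=f$ has a distributional solution $g$ \cite[Chapter~V]{Sch}.

\section{Problem statement}\label{sec:prob}
Throughout, the system is
\begin{equation}\label{eq:sys}
x^{(1)}=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $m$ inputs and $n\ge1$ states, where $(A,B)$ is controllable and $(C,A)$ is observable. The controllability index $\nu\le n$ is the least $k$ for which $[B\ AB\ \cdots\ A^{k-1}B]$ has rank $n$. We fix an integer $L$ not smaller than the lag, that is, the observability index. The set of smooth trajectories $w=\col(u,y)$ on $\R$ is $\B$. The set of distributional trajectories is $\B'$; it contains, for example, the responses to discontinuous inputs. The data are one trajectory $w\in\B$, and the \emph{data matrix} is $\mH_L(w)$.

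\begin{definition}\label{def:gen}
An $\R^{M+1}$-valued distribution $\alpha$ \emph{generates} $\bar w$ if
\begin{equation}\label{eq:rep}
\bar w=\mH(w)\alpha,\qquad \mH_{L-1}(w)\,\alpha^{(1)}=0 .
\end{equation}
\end{definition}

These are the equations of \cite[Proposition~2]{LMR}, where $\alpha$ is continuously differentiable. They make sense for distributions because the data are smooth.

The state is used only in the analysis. Put $r:=n+m(L+1)$ and
\[
z:=\col(x,J_L(u)),\qquad G:=\mH(z).
\]
For another trajectory $\bar w$ we write $\bar x$ and $\bar z$. By observability, $x$ is a constant linear function of $J_{L-1}(w)$, and there is a constant matrix $S$ of full column rank $r$ with
\begin{equation}\label{eq:S}
J_L(w)=Sz,\qquad \mH_L(w)=SG .
\end{equation}
We study the singular value
\[
s(t):=s_r\big(\mH_L(w)(t)\big),
\]
which lies between two positive constant multiples of $s_r(G(t))$. A time $t$ is \emph{singular} if $s(t)=0$. As $\bar w$ ranges over $\B$, the vector $\bar z(t)$ ranges over $\R^r$. Hence the data are sufficiently informative in the sense of \cite[Definition~1]{LMR} exactly when there is no singular time. The corresponding condition on the input is the following.

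\begin{definition}\label{def:pe}
A smooth input $u$ is \emph{persistently exciting (PE) of order $K$} if $\mH_{K-1}(u)(t)$ has full row rank for all $t\in\R$.
\end{definition}

This requires $M+1\ge mK$, and under that condition such inputs exist for every $T$. For instance, if
\begin{equation}\label{eq:poly}
u(t)=\col(t^{K-1},t^{2K-1},\ldots,t^{mK-1}),
\end{equation}
then $\mH_{K-1}(u)(t)$ is a Vandermonde matrix up to row scaling and reordering.

Since $J_L(u)$ has $L+1$ blocks, the discrete-time lemma suggests that excitation of order $L+n+1$ rules out singular times. It does not.

\begin{example}\label{ex}\rm
Take the integrator $y^{(1)}=u$ with $L=1$, $T=1$, $M=2$ and $y(t)=t(t-1)(t-2)$. The input is a quadratic polynomial, so it is PE of order $3=L+n+1$. However,
\[
\mH(y)-t\,\mH(u)+\tfrac{t^2}{2}\,\mH(u^{(1)})=t^3\begin{bmatrix}1&1&1\end{bmatrix}.
\]
To generate the equilibrium $\bar u=0$, $\bar y=1$, the entries of $\alpha$ must therefore sum to $t^{-3}$ for $t\neq0$. Moreover, $\det G=-36t^3$ changes sign, so a singular time remains after any small perturbation of the experiment.
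\end{example}

\begin{problem}
Determine the order of excitation that guarantees that every trajectory is generated as in \eqref{eq:rep}. Under this excitation, determine how small $s$ can be and how singular $\alpha$ must be allowed to be.
\end{problem}

\section{Main results}\label{sec:main}

\subsection{Data-based representation with singular coefficients}
The Leibniz-rule argument of \cite[Proposition~2]{LMR} carries over to distributions.

\begin{proposition}\label{prop:leib}
If $\alpha$ generates $\bar w$, then $\bar w\in\B'$. A given $\bar w\in\B'$ is generated by $\alpha$ if and only if $G\alpha=\bar z$.
\end{proposition}
\begin{proof}
Equations \eqref{eq:rep} imply $\mH(x)\alpha^{(1)}=0$. Thus $\bar x:=\mH(x)\alpha$ satisfies $\bar x^{(1)}=\mH(x^{(1)})\alpha=A\bar x+B\bar u$ and $\bar y=C\bar x+D\bar u$. Next, the identities
\[
\partial\big(\mH(w^{(i)})\alpha\big)=\mH(w^{(i+1)})\alpha+\mH(w^{(i)})\alpha^{(1)},\quad i<L,
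\]
show that \eqref{eq:rep} is equivalent to $\mH_L(w)\alpha=J_L(\bar w)$. By \eqref{eq:S}, this is equivalent to $G\alpha=\bar z$.
\end{proof}

We measure the loss of rank at $t_0$ by
\[
\kappa(t_0):=\sup\{k\ge0 \mid s(t)=O(|t-t_0|^k)\text{ as }t\to t_0\},
\]
where $k$ runs over the integers. This number determines which coefficients are needed.

\begin{proposition}\label{prop:order}
Let $w\in\B$ and let $k\ge0$ be an integer.
\begin{enumerate}
\item Let $\omega$ be a row vector, smooth near $t_0$, with $\omega G=O(|t-t_0|^{k+1})$. If $\bar w\in\B$ and $\omega(t_0)\bar z(t_0)\ne0$, then no $\alpha$ of order at most $k$ generates $\bar w$.
\item Every $\bar w\in\B$ is generated by some $\alpha$ of order at most $k$ if and only if $\kappa(t)\le k$ for all $t$.
\item Suppose that $\kappa(t)\le k$ for all $t$. Then the singular times are isolated. The coefficient in 2) can be chosen smooth away from them, with $(t-t_0)^k\alpha$ smooth near each singular time $t_0$. Moreover, every $\bar w\in\B'$ is generated by some distribution.
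\end{enumerate}
\end{proposition}
\begin{proof}
In the local arguments we take $t_0=0$.

For 1), write $\omega G=t^{k+1}g$ with $g$ smooth, and scale $\omega$ so that $\omega\bar z\ge1$ on some interval $[0,a]$. Suppose that $G\alpha=\bar z$ with $\alpha$ of order at most $k$. Then $g\alpha$ has order at most $k$ and equals $t^{-k-1}\omega\bar z$ on $(0,a)$. Let $0\le\chi\le1$ be smooth, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Define
\[
\phi_\varepsilon(t):=t^k\chi(t/a)\big(1-\chi(t/\varepsilon)\big)\quad (t>0),
\]
and $\phi_\varepsilon(t):=0$ for $t\le0$. These test functions stay bounded in $C^k$ as $\varepsilon\to0$. But $\langle g\alpha,\phi_\varepsilon\rangle\ge\int_\varepsilon^{a/2}dt/t\to\infty$, a contradiction.

For 2) and 3) we use the elimination that gives the local Smith form \cite{GLR}. Call a smooth function flat if all its derivatives vanish at $0$. A function that is not flat is a power of $t$ times a locally nonvanishing smooth function. It divides every smooth function that vanishes to at least the same order. We may therefore pivot on an entry of $G$ of least vanishing order, clear its row and column, and repeat. This gives smooth invertible matrices $E_1,E_2$ near $0$ with
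\[
E_1GE_2=\begin{bmatrix}\diag(t^{k_1},\ldots,t^{k_q})&0\\0&\Phi\end{bmatrix},
\]
where $k_1\le\dots\le k_q$ and $\Phi$ is flat or empty. If $q<r$, then $\kappa(0)=\infty$. If $q=r$, then $s(t)$ is comparable to $|t|^{k_r}$ and $\kappa(0)=k_r$.

If $\kappa(0)>k$, the last row $\omega$ of $E_1$ satisfies $\omega(0)\neq0$ and $\omega G=O(|t|^{k+1})$. By 1), some $\bar w\in\B$ has no coefficient of order at most $k$.

If $\kappa(0)\le k$, then $s>0$ on a punctured neighborhood of $0$. The smooth matrix
\[
Q:=E_2\col\big(\diag(t^{k_r-k_1},\ldots,1),\,0\big)E_1
\]
satisfies $GQ=t^{k_r}I_r$. For smooth $\bar z$, a local solution of $G\alpha=\bar z$ is $\alpha=Q\bar z\,\fp t^{-k_r}$. For distributional $\bar z$, take $\alpha=Qg$ with $t^{k_r}g=\bar z$. The equation $G\alpha=\bar z$ contains no derivative of $\alpha$, so a locally finite partition of unity combines local solutions into a global one. Proposition~\ref{prop:leib} completes the proof.
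\end{proof}

The case $k=0$ shows that the informativity assumption of \cite{LMR} remains necessary even if $\alpha$ may be a measure.

\subsection{From persistently exciting inputs to informative data}
The next result bounds the degeneracy of the data matrix. Recall $N$ from \eqref{eq:N}, and put $d:=2rN$.

\begin{theorem}\label{th:upper}
Let $w\in\B$, let $I$ be a compact interval of positive length, and let $\gamma,\Lambda>0$. Assume that on $I$
\begin{align*}
s_{m(L+n+1)}\big(\mH_{L+n}(u)\big)&\ge\gamma,\\
\|\partial^j\mH_L(w)\|&\le\Lambda,\quad 0\le j\le d+1 .
\end{align*}
There is a constant $\Gamma$, depending only on the system and on $L,M,|I|,\gamma,\Lambda$, such that:
\begin{enumerate}
\item $\max_{I'}s\ge|I'|^N/\Gamma$ for every compact interval $I'\subseteq I$;
\item for every $\varepsilon>0$, the set $\{t\in I\mid s(t)\le\varepsilon\}$ is covered by at most $\Gamma$ intervals of length at most $\Gamma\varepsilon^{1/N}$.
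\end{enumerate}
\end{theorem}

Standard proofs of the fundamental lemma take a constant left annihilator of the data and eliminate the state with the Cayley--Hamilton theorem \cite{Waarde,SFRW}. We follow that pattern. Here the annihilator is approximate and depends on time, so the characteristic polynomial is replaced by a time-varying differential operator built from the annihilator itself.

\begin{proof}
We write $a\lesssim b$ if $a$ is at most $b$ times a constant that depends only on the listed quantities. Steps 1--4 prove 1). It suffices to treat $0<|I'|\le h_0$ for a small constant $h_0\le1$, since a longer interval contains one of length $h_0$. After a translation, $I'=[0,h]$.

\emph{Step 1: a polynomial approximate annihilator.}
Put $U:=\mH(u)$, $X:=e^{-At}\mH(x)$ and
\[
F:=\col(X,U,\ldots,U^{(L)}).
\]
Then $X^{(1)}=e^{-At}BU$ and $s_r(F)\lesssim s$ on $I'$. Let $\tilde F$ be the Taylor polynomial of $F$ at $0$ of degree $N$. On $I'$,
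\begin{equation}\label{eq:taylor}
\|(F-\tilde F)^{(j)}\|\lesssim h^{N+1-j},\qquad 0\le j\le N .
\end{equation}
Consequently,
\begin{equation}\label{eq:delta}
\delta:=h^{N+1}+\max_{I'}s_r(\tilde F)\lesssim h^{N+1}+\max_{I'}s .
\end{equation}
The matrix $\Sigma:=\tilde F\tilde F^\top+\delta^2I_r$ is positive definite. A singular value decomposition of $\tilde F$ gives, on $I'$,
\[
\|\Sigma^{-1}\|\ge\frac1{2\delta^2},\qquad \|\Sigma^{-1}\tilde F\|\le\frac1{2\delta}.
\]
Hence the adjugate $\Omega:=(\det\Sigma)\Sigma^{-1}$, a polynomial matrix of degree at most $d$, satisfies $\|\Omega\tilde F\|\le\delta\|\Omega\|$ on $I'$. Take a row of $\Omega$ with the largest supremum norm on $I'$, and normalize it. Partitioned conformably with $F$, this is a polynomial row
\[
\omega=\begin{bmatrix}\xi&\eta_0&\cdots&\eta_L\end{bmatrix}
\]
with $\max_{I'}|\omega|=1$ and $\max_{I'}|\omega\tilde F|\le\sqrt r\,\delta$.

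Markov's inequality \cite{BE} states that a real polynomial $f$ of degree at most $k$ satisfies $\max_{I'}|f^{(1)}|\le2k^2h^{-1}\max_{I'}|f|$. Apply it to the entries of $\omega$ and $\omega\tilde F$, and use \eqref{eq:taylor}. The residual $v:=\omega F$ then satisfies
\begin{equation}\label{eq:res}
|v^{(j)}|\lesssim\delta h^{-j}\quad\text{on }I',\qquad 0\le j\le N .
\end{equation}

\emph{Step 2: an operator that annihilates $\xi$.}
We claim that there are $\tau\in I'$ and an operator $P=\sum_{k=0}^np_k\partial^k$, with scalar coefficients that are smooth near $\tau$, such that $p_n=1$, $P\xi=0$ and
\begin{equation}\label{eq:P}
|\omega(\tau)|\gtrsim1,\qquad |p_k^{(j)}(\tau)|\lesssim h^{k-n-j}\quad(j\le N).
\end{equation}
Work in the variable $\theta=t/h\in[0,1]$. The $n$ entries of $\xi$ lie in some $n$-dimensional space of polynomials of degree at most $d$. Let $\phi_1,\ldots,\phi_n$ be an $L^2(0,1)$-orthonormal basis of that space. Its Wronskian $W$ is a nonzero polynomial, so $\max_{[0,1]}|W|\,|\omega|>0$.

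This maximum depends continuously on $(\phi_1,\ldots,\phi_n,\omega)$. The orthonormal $n$-tuples and the normalized rows of degree at most $d$ form compact sets, so the maximum is $\gtrsim1$. Both factors are $\lesssim1$. Hence both are $\gtrsim1$ at a maximizing point $\theta=\tau/h$.

Near this point, the Wronskian of $(\phi_1,\ldots,\phi_n,f)$ divided by $W$ defines a monic differential operator of order $n$ acting on $f$. It annihilates each $\phi_i$. Its coefficients and their first $N$ derivatives are $\lesssim1$ at $\tau/h$. Returning to the variable $t$ and multiplying by $h^{-n}$ proves the claim.

\emph{Step 3: elimination of the state.}
Leibniz's rule gives
\[
P(fg)=\sum_{j=0}^n(P_jf)\,g^{(n-j)},
\]
where
\[
P_j:=\sum_{k=n-j}^n\binom{k}{n-j}p_k\,\partial^{k-n+j}.
\]
In particular, $P_0=1$ and $P_n=P$. Let $U^{(-1)},\ldots,U^{(-n)}$ be any successive primitives of $U$, and define
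\begin{align*}
\eta_{-k}&:=\xi e^{-At}A^{k-1}B,\qquad k=1,\ldots,n,\\
Y&:=X-\sum_{k=1}^ne^{-At}A^{k-1}B\,U^{(-k)} .
\end{align*}
Then
\[
v=\xi Y+\sum_{i=-n}^L\eta_iU^{(i)},\qquad Y^{(1)}=e^{-At}A^nB\,U^{(-n)},
\]
where the second identity follows by telescoping. Since $P\xi=0$, the term $P(\xi Y)$ involves only $Y^{(1)},\ldots,Y^{(n)}$. It is therefore a combination of $U^{(-n)},\ldots,U^{(-1)}$. It follows that $Pv=\sum_{l=-n}^{L+n}\zeta_lU^{(l)}$ near $\tau$, with
\begin{equation}\label{eq:tri}
\zeta_{n+i}=\eta_i+\sum_{j=1}^{\min(n,L-i)}P_j\eta_{i+j},\qquad -n\le i\le L .
\end{equation}
Neither $Pv$ nor the rows \eqref{eq:tri} depend on the choice of primitives. At any given time we may choose all the primitives to vanish. The terms with $l<0$ can thus be dropped at every time near $\tau$, and
\begin{equation}\label{eq:zeta}
Pv=\begin{bmatrix}\zeta_0&\cdots&\zeta_{L+n}\end{bmatrix}\mH_{L+n}(u).
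\end{equation}

\emph{Step 4: back substitution.}
For $0\le a\le N$, say that $f$ has \emph{weight} $a$ if
\[
|f^{(j)}(\tau)|\lesssim\delta h^{-a-j},\qquad 0\le j\le N-a .
\]
Since $h\le1$, a function of weight $a$ also has every larger weight up to $N$. By \eqref{eq:P}, if $f$ has weight $a$ and $a+j\le N$, then $P_jf$ has weight $a+j$.

By \eqref{eq:res}, $v$ has weight $0$, so $Pv$ has weight $n$. By the hypotheses, the Moore--Penrose right inverse of $\mH_{L+n}(u)$ and its first $N-n$ derivatives are $\lesssim1$ at $\tau$. Thus \eqref{eq:zeta} shows that $\zeta_0,\ldots,\zeta_{L+n}$ have weight $n$. Now use \eqref{eq:tri} for $i=L,L-1,\ldots,-\nu$, in this order. By induction, $\eta_i$ has weight $n+L-i$. The last of these weights is $N$, so
\[
|\eta_i(\tau)|\lesssim\delta h^{-N},\qquad -\nu\le i\le L .
\]
The rows $\eta_{-1},\ldots,\eta_{-\nu}$ are the blocks of
\[
\xi e^{-At}\begin{bmatrix}B&AB&\cdots&A^{\nu-1}B\end{bmatrix},
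\]
and the last factor has full row rank. Hence also $|\xi(\tau)|\lesssim\delta h^{-N}$. With \eqref{eq:delta} and \eqref{eq:P} we obtain
\[
1\lesssim|\omega(\tau)|\lesssim h+h^{-N}\max_{I'}s .
\]
For $h_0$ small enough, this proves 1).

\emph{Step 5: proof of 2).}
We may replace $s$ by $s_r(G)$. We may also assume that $\varepsilon$ is below a small constant, since otherwise $I$ itself is a suitable cover. The function $\Delta:=\det(GG^\top)$ satisfies
\[
s_r(G)^{2r}\le\Delta\lesssim s_r(G)^2 ,
\]
and its derivatives up to order $d+1$ are $\lesssim1$. By 1),
\begin{equation}\label{eq:Delta}
\max_{I'}\Delta\gtrsim|I'|^d\qquad\text{for all }I'\subseteq I .
\end{equation}
Fix $t\in I$ and apply Taylor's formula on a subinterval of length $h\le1$ containing $t$. This gives $h^d\lesssim\max_{k\le d}|\Delta^{(k)}(t)|+h^{d+1}$. Taking for $h$ a small constant, we get $\max_{k\le d}|\Delta^{(k)}(t)|\gtrsim1$.

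Thus $I$ splits into $\lesssim1$ intervals, on each of which $|\Delta^{(k)}|\gtrsim1$ for a single $k\le d$. If $k=0$, the small sublevel sets of $\Delta$ miss that interval. If $k\ge1$, Rolle's theorem shows that $\Delta$ takes each value at most $k$ times there. Together with \eqref{eq:Delta}, this shows that $\{s_r(G)\le\varepsilon\}$ is covered by $\lesssim1$ intervals $I'$ with $|I'|^d\lesssim\varepsilon^2$.

On such an interval, let $\tilde G$ be a Taylor polynomial of $G$ of degree $d-1$. Then $\|G-\tilde G\|\le\varepsilon$, because $\varepsilon$ is small. Choose $\lambda\in[2\varepsilon,3\varepsilon]$ for which the polynomial $\det(\tilde G\tilde G^\top-\lambda^2I_r)$ is not identically zero. The set
\[
\{t\in I'\mid s_r(\tilde G(t))\le\lambda\}
\]
contains all $t\in I'$ with $s_r(G(t))\le\varepsilon$. Its boundary points are endpoints of $I'$ or zeros of that polynomial, so it has $\lesssim1$ components. On each component, $s_r(G)\le4\varepsilon$. By 1), each has length $\lesssim\varepsilon^{1/N}$.
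\end{proof}

We obtain a version of the lemma of \cite{LMR} whose only rank assumption concerns the input.

\begin{corollary}\label{cor:lemma}
Let $w\in\B$, with $u$ PE of order $L+n+1$. Then $\kappa(t)\le N$ for all $t$, the singular times are isolated, and
\[
\B'=\{\mH(w)\alpha\mid \mH_{L-1}(w)\alpha^{(1)}=0\},
\]
where $\alpha$ ranges over distributions. Every $\bar w\in\B$ is generated by a coefficient of order at most $N$ that is smooth except for poles of order at most $N$ at the singular times.
\end{corollary}
\begin{proof}
On $I=[t_0,t_0+1]$, the hypotheses of Theorem~\ref{th:upper} hold for some $\gamma$ and $\Lambda$. Statement 1), with $I'=[t_0,t_0+h]$ and $h\to0$, gives $\kappa(t_0)\le N$. Now apply Propositions~\ref{prop:leib} and~\ref{prop:order}.
\end{proof}

\subsection{Persistently exciting data that attain the bounds}
We first construct the singularity locally. Then we embed it in one periodic experiment.

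\begin{proposition}\label{prop:local}
There are smooth rows $\omega_1,\omega_2:\R\to\R^{1\times r}$ with the following properties.
\begin{enumerate}
\item We have $\omega_1(0)=[\psi\ \ 0]$ with $0\ne\psi\in\R^{1\times n}$. For every smooth input there is an initial state $x(0)$ for which $\omega_1z=O(|t|^N)$.
\item We have $\omega_2(0)\ne0$. For every prescribed value of $J_{L+n-1}(u)(0)$ there is a smooth trajectory with that value for which $\omega_2z$ is identically zero.
\end{enumerate}
\end{proposition}
\begin{proof}
We start with 1). By the definition of $\nu$, there is a row $\psi$ with $\psi A^kB=0$ for $0\le k\le\nu-2$ and $\psi A^{\nu-1}B\ne0$. The rows $\psi,\psi A,\ldots,\psi A^{\nu-1}$ are independent. Indeed, a nontrivial relation with highest power $A^k$, multiplied by $A^{\nu-1-k}B$, would give $\psi A^{\nu-1}B=0$. Put $\mu:=L+2\nu$, so that $N-\mu=n-\nu$. Complete these rows to a basis by rows $\psi_\mu,\ldots,\psi_{N-1}$.

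Consider the polynomial
\[
\rho(k):=\prod_{j=\nu}^{\mu-1}\Big(1-\frac kj\Big),
\]
of degree $L+\nu$. The derivatives of $\psi x$ up to order $L+\nu$ are constant linear functions of $z$. Hence there is a smooth row $\omega_1$ such that, along every trajectory,
\begin{equation}\label{eq:omega}
\begin{split}
\omega_1z={}&\rho(t\partial)(\psi x)\\
&+\sum_{k=\mu}^{N-1}t^k\Big(\psi_k-\frac{\rho(k)}{k!}\psi A^k\Big)e^{-At}x ,
\end{split}
\end{equation}
and $\omega_1(0)=[\psi\ \ 0]$. The operator $\rho(t\partial)$ multiplies the $k$-th Taylor coefficient at $0$ by $\rho(k)$. The coefficients of \eqref{eq:omega} of orders $\nu,\ldots,\mu-1$ therefore vanish for every trajectory.

Exactly $n$ coefficients of order below $N$ remain. For a fixed input they are affine functions of $x(0)$. Their linear parts are found by substituting $x=e^{At}x(0)$, and equal
\[
\frac{\rho(k)}{k!}\psi A^k\quad(0\le k<\nu),\qquad \psi_k\quad(\mu\le k<N).
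\]
These rows form a basis, since $\rho(k)\ne0$ for $0\le k<\nu$. So one choice of $x(0)$ makes all $n$ coefficients zero.

For 2), let $u_1$ be the first input, and let $\omega_2z=0$ be the equation
\begin{equation}\label{eq:fb}
u_1^{(L)}=\begin{bmatrix}1&t&\cdots&\frac{t^{n-1}}{(n-1)!}\end{bmatrix}e^{-At}x .
\end{equation}
Take for the other inputs polynomials with the prescribed derivatives at $0$. Then \eqref{eq:sys} and \eqref{eq:fb} form a linear differential equation for $(x,J_{L-1}(u_1))$. Give $J_{L-1}(u_1)(0)$ its prescribed value. Since $\partial(e^{-At}x)=e^{-At}Bu$, differentiating \eqref{eq:fb} shows that, for $0\le k<n$,
\[
u_1^{(L+k)}(0)-x_{k+1}(0)
\]
is a linear function of $u(0),\ldots,u^{(k-1)}(0)$ (zero if $k=0$). Choosing $x_1(0),\ldots,x_n(0)$ in turn gives the remaining $n$ derivatives of $u_1$ their prescribed values.
\end{proof}

The embedding uses the usual parametric transversality argument \cite{GP}.

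\begin{proposition}\label{prop:glue}
Let $M\ge mK$, and let $Z\subset[0,T)$ be a finite set containing $0$. For each $t_0\in Z$ and $j=0,\ldots,M$, let a trajectory $w_{t_0,j}\in\B$ with input $u_{t_0,j}$ be given. Assume that, for each $t_0\in Z$, the $M+1$ vectors $J_{K-1}(u_{t_0,j})(t_0+jT)$ span $\R^{mK}$. Then there is a $w\in\B$ of period $(M+1)T$ that equals $w_{t_0,j}$ near each $t_0+jT$ and whose input is PE of order $K$.
\end{proposition}
\begin{proof}
By controllability there are polynomial matrices $R_x,R_u$ such that the smooth solutions of the state equation are exactly
\begin{equation}\label{eq:image}
x=R_x(\partial)\ell,\qquad u=R_u(\partial)\ell ,
\end{equation}
with $\ell$ an arbitrary smooth latent variable \cite[Chapter~6]{PW}. Using cutoff functions, choose a smooth $\ell_0$ of period $(M+1)T$ that agrees near each $t_0+jT$ with a latent variable of $w_{t_0,j}$.

For data of this period, replacing $t$ by $t+T$ permutes the columns of $\mH_{K-1}(u)(t)$. It thus suffices to obtain full row rank on $[0,T]$. For $\ell_0$, the rank is full on a closed neighborhood $V$ of $Z\cup\{T\}$ in $[0,T]$. Let $\chi$ be smooth, compactly supported in $(0,T)\setminus Z$, and equal to one on the open set $V^c:=[0,T]\setminus V$. For $t\in[0,T]$ and $j=0,\ldots,M$, put
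\[
\ell_\pi(t+jT):=\ell_0(t+jT)+\chi(t)\pi_j(t),
\]
and extend periodically. Here $\pi=(\pi_0,\ldots,\pi_M)$ ranges over the space $\Pi$ of tuples of vector polynomials of degree at most $K-1+\deg R_u$. Let $u_\pi$ be the resulting input.

Every smooth input occurs in \eqref{eq:image}. Hence, for each $t\in V^c$, the affine map $\pi\mapsto\mH_{K-1}(u_\pi)(t)$ is onto $\R^{mK\times(M+1)}$. The matrices without full row rank form finitely many submanifolds, of codimension at least $M+2-mK\ge2$. Their preimages in $V^c\times\Pi$ are manifolds of dimension less than $\dim\Pi$, and so project to a null set in $\Pi$. Choose $\pi$ outside this null set, and small enough that the rank stays full on $V$.
\end{proof}

\begin{theorem}\label{th:lower}
Consider any system and any $L$ as in Section~\ref{sec:prob}. Let $T>0$, $K\ge L+n$ and $M\ge mK$, and let $Z\subset[0,T)$ be finite and nonempty.
\begin{enumerate}
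\item If $K\ge L+n+1$, there is a trigonometric polynomial $w\in\B$ of period $(M+1)T$ whose input is PE of order $K$ and for which
\[
\kappa(t_0)=N\qquad\text{for all }t_0\in Z+T\mathbb{Z}.
\]
Let $t_0$ be such a time, and let $\bar w\in\B$ satisfy $\psi\bar x(t_0)\ne0$, with $\psi$ as in Proposition~\ref{prop:local}. Then no coefficient of order less than $N$ generates $\bar w$. Moreover, there is $c>0$ such that, for $t\ne t_0$ near $t_0$, every solution $a$ of $\mH_L(w)(t)\,a=J_L(\bar w)(t)$ satisfies
\begin{equation}\label{eq:blow}
|a|\ge c\,|t-t_0|^{-N}.
\end{equation}
\item If $K=L+n$, there is a periodic $w\in\B$ whose input is PE of order $K$ and for which $s$ vanishes on a neighborhood of $Z$. Some $\bar w\in\B$ is then generated by no distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
We may enlarge $Z$ so that it contains $0$.

For 1), give every $w_{t_0,j}$ the input \eqref{eq:poly}. Choose its state at time $t_0+jT$ by statement 1) of Proposition~\ref{prop:local}, translated to that time. Proposition~\ref{prop:glue} yields periodic data, with a periodic latent variable $\ell$ and an input that is PE of order $K$, such that
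\begin{equation}\label{eq:vanish}
\omega_1(t-t_0)\,G(t)=O(|t-t_0|^N),\qquad t_0\in Z .
\end{equation}

We now make $\ell$ a trigonometric polynomial. Condition \eqref{eq:vanish} consists of finitely many homogeneous linear equations in derivatives of $\ell$ at finitely many points. For large $q$, it defines a closed subspace of finite codimension in the space of $C^q$ functions of period $(M+1)T$. Trigonometric polynomials are dense in the whole space, so they map onto the finite-dimensional quotient. An approximation of $\ell$ can therefore be moved into the subspace by a small trigonometric correction. Persistency of excitation is an open condition in $C^q$, so it is preserved.

By periodicity, \eqref{eq:vanish} holds for all $t_0\in Z+T\mathbb{Z}$. It gives $\kappa(t_0)\ge N$, and Corollary~\ref{cor:lemma} gives equality. The claim about the order is statement 1) of Proposition~\ref{prop:order} with $k=N-1$. Finally, multiply $G(t)a=\bar z(t)$ by $\omega_1(t-t_0)$. The right side tends to $\psi\bar x(t_0)\ne0$ and the left side is $O(|t-t_0|^N|a|)$. This proves \eqref{eq:blow}.

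For 2), choose the $w_{t_0,j}$ by statement 2) of Proposition~\ref{prop:local}, with input derivatives that span $\R^{mK}$. Proposition~\ref{prop:glue} gives data with $\omega_2(t-t_0)G(t)=0$ near each $t_0\in Z$. By Proposition~\ref{prop:leib}, no trajectory with $\omega_2(0)\bar z(t_0)\ne0$ is generated.
\end{proof}

For the data in 1), $s(t)$ is comparable to $|t-t_0|^N$. Thus the exponents in both parts of Theorem~\ref{th:upper} are optimal, and so is the pole order in Corollary~\ref{cor:lemma}. By taking $Z$ fine enough, one can place a singular time in every window of a prescribed length.

\begin{remark}\label{rem:square}\rm
Theorem~\ref{th:lower} covers every $M$ compatible with excitation of order $K$, except $M+1=mK$. For that value we prove only a local version of 1). Let $I$ be a compact neighborhood of $0$ that is an interval of length less than $T$. On each $I+jT$, use the input \eqref{eq:poly} and the state at $jT$ given by Proposition~\ref{prop:local}. Join the pieces smoothly through their latent variables. Then $\mH_{K-1}(u)$ is invertible on $I$, and $\kappa(0)=N$ if $K\ge L+n+1$.
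\end{remark}

\subsection{Relations with earlier results}
Corollary~\ref{cor:lemma} uses the same data and the same equations as \cite{LMR}. It replaces informativity by controllability and a condition on the input. It also covers target trajectories with discontinuous inputs, an extension left open in \cite[Remark~3]{LMR}. The price is the larger class of coefficients, and Theorem~\ref{th:lower} shows that their order cannot be reduced. Unlike the rank results of \cite{LM,WBW}, the corollary needs no condition linking $T$ to the eigenvalues of $A$.

In discrete time, a lower bound on the excitation yields a positive lower bound on the relevant singular value \cite{Cou,Ber}. By Theorem~\ref{th:lower}, no such bound holds here at every instant, whatever the order of excitation. Theorem~\ref{th:upper} is a substitute with the optimal exponent. There is a second difference. In discrete time, $n$ may be replaced in the excitation order by the degree of the minimal polynomial of $A$ \cite{Yu}. Here the order $L+n+1$ is needed for every system, even for $A=0$ and $B=I_n$. The reason is that annihilators such as \eqref{eq:fb} may vary in time.

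The lower bounds are worst-case statements about Definition~\ref{def:pe} and the representation \eqref{eq:rep}. They do not exclude that inputs with additional structure avoid singular times. Nor do they apply to the representations in \cite{SFRW,EZW}, which integrate the data over time.

\section{The data-based simulation problem}\label{sec:sim}
In \cite[Proposition~4]{LMR}, the response to a given input is computed by integrating a linear differential equation for $\alpha$. Wherever a solution with the prescribed initial conditions exists, it satisfies $\mH_L(w)\alpha=J_L(\bar w)$. For the data of Theorem~\ref{th:lower}, 1), and $\psi\bar x(t_0)\ne0$, inequality \eqref{eq:blow} shows that no classical solution can be continued to $t_0$, although $\bar w$ is smooth there.

Distributions restore exact simulation. If one insists instead on coefficients bounded by $R$, the best accuracy on a compact interval $I$ of positive length is
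\[
\mathcal{E}(R):=\inf_{\|\alpha\|_{L^\infty(I)}\le R}\int_I\big|J_L(\bar w)-\mH_L(w)\alpha\big|\,dt ,
\]
where no differential constraint is imposed on $\alpha$.

\begin{proposition}\label{prop:sim}
Let $w\in\B$, with $u$ PE of order $L+n+1$.
\begin{enumerate}
\item Let $\col(\bar u,\bar y)\in\B'$, and let $I_0$ be a nonempty open interval on which $\bar y$ is known. The equations
\begin{gather*}
\mH_{L-1}(w)\alpha^{(1)}=0,\qquad \mH(u)\alpha=\bar u,\\
\mH(y)\alpha=\bar y\ \text{ on }I_0
\end{gather*}
have a distributional solution, and every solution satisfies $\mH(y)\alpha=\bar y$ on $\R$.
\item For every $\bar w\in\B$, we have $\mathcal{E}(R)=O(R^{-1/N})$ as $R\to\infty$. For the data of Theorem~\ref{th:lower}, 1), if $t_0\in Z\cap I$ and $\psi\bar x(t_0)\ne0$, then also $\mathcal{E}(R)\ge cR^{-1/N}$ for some $c>0$ and all large $R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Existence in 1) follows from Corollary~\ref{cor:lemma}. By Proposition~\ref{prop:leib}, any solution gives a trajectory with input $\bar u$. Its output differs from $\bar y$ by a free response $Ce^{At}x_0$ that vanishes on $I_0$, and hence everywhere.

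For 2), let $b:=\max_I|J_L(\bar w)|$. Where $s(t)>b/R$, take for $\alpha(t)$ the least-norm solution of $\mH_L(w)\alpha=J_L(\bar w)$; its norm is at most $R$. Elsewhere take $\alpha(t)=0$. By Theorem~\ref{th:upper}, the second set has measure $O(R^{-1/N})$, which gives the upper bound.

For the lower bound, \eqref{eq:vanish} gives constants $c_1,c_2>0$ such that, near $t_0$ and whenever $|\alpha(t)|\le R$,
\[
\big|\omega_1(t-t_0)(\bar z-G\alpha)(t)\big|\ge c_1-c_2R\,|t-t_0|^N .
\]
By \eqref{eq:S}, the integrand in $\mathcal{E}(R)$ is thus bounded below by a positive constant when $|t-t_0|^N\le c_1/(2c_2R)$ and $R$ is large.
\end{proof}

In the worst case, an integrated error $\varepsilon$ therefore requires coefficients of size proportional to $\varepsilon^{-N}$. For a single-input single-output system with $L=n$, this is $\varepsilon^{-3n}$.

\section{Conclusions}\label{sec:concl}
For controllable systems and smooth, noise-free data, we determined what excitation in the sense of Definition~\ref{def:pe} guarantees for the representation of \cite{LMR}. Order $L+n+1$ yields the whole behavior, with poles of order at most $L+n+\nu$ for smooth trajectories. For every system, and with at least one spare shift, order $L+n$ does not suffice and no higher order lowers the worst-case pole order.

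It remains open whether the construction of Remark~\ref{rem:square} can be made persistently exciting on the whole time axis for every system. Another open problem is to find a numerical method that integrates the coefficient equation stably across singular times.

\begin{thebibliography}{99}

\bibitem{WRM} J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol. 54, no. 4, pp. 325--329, 2005.

\bibitem{SWC} A. Shakouri, H. J. van Waarde, and M. K. Camlibel, ``A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs,'' arXiv:2503.12489, 2025.

\bibitem{Cou} J. Coulson, H. J. van Waarde, J. Lygeros, and F. D\"orfler, ``A quantitative notion of persistency of excitation and the robust fundamental lemma,'' \emph{IEEE Control Syst. Lett.}, vol. 7, pp. 1243--1248, 2023.

\bibitem{Ber} J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. D\"orfler, and F. Allg\"ower, ``A quantitative and constructive proof of Willems' fundamental lemma and its implications,'' in \emph{Proc. Amer. Control Conf.}, 2023, pp. 4155--4160.

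\bibitem{LM} V. G. Lopez and M. A. M\"uller, ``On a continuous-time version of Willems' lemma,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2022, pp. 2759--2764.

\bibitem{LMR} V. G. Lopez, M. A. M\"uller, and P. Rapisarda, ``An input-output continuous-time version of Willems' lemma,'' \emph{IEEE Control Syst. Lett.}, vol. 8, pp. 916--921, 2024.

\bibitem{WBW} J. Wang, S. Baldi, and H. J. van Waarde, ``Online experiment design for continuous-time systems using generalized filtering,'' arXiv:2511.09386, 2025.

\bibitem{RCW} P. Rapisarda, M. K. Camlibel, and H. J. van Waarde, ``A persistency of excitation condition for continuous-time systems,'' \emph{IEEE Control Syst. Lett.}, vol. 7, pp. 589--594, 2023.

\bibitem{SFRW} P. Schmitz, T. Faulwasser, P. Rapisarda, and K. Worthmann, ``A continuous-time fundamental lemma and its application in data-driven optimal control,'' \emph{Syst. Control Lett.}, vol. 194, 105950, 2024.

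\bibitem{YL} Y. J. Yang and J. G. Lee, ``A note on input signal generators: A relaxation of Willems' fundamental lemma in the SISO case,'' arXiv:2604.05964, 2026.

\bibitem{EZW} F. A. Engeln, M. Zag\'orowska, and J.-W. van Wingerden, ``Data-driven representation of continuous-time linear time-invariant behaviors via Hankel integral operators,'' arXiv:2611.09530, 2026.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.

\bibitem{Sch} L. Schwartz, \emph{Th\'eorie des distributions}. Hermann, 1966.

\bibitem{GLR} I. Gohberg, P. Lancaster, and L. Rodman, \emph{Matrix Polynomials}. Academic Press, 1982.

\bibitem{Waarde} H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, ``Willems' fundamental lemma for state-space systems and its extension to multiple datasets,'' \emph{IEEE Control Syst. Lett.}, vol. 4, no. 3, pp. 602--607, 2020.

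\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{GP} V. Guillemin and A. Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{PW} J. W. Polderman and J. C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.

\bibitem{Yu} Y. Yu, S. Talebi, H. J. van Waarde, U. Topcu, M. Mesbahi, and B. A\c{c}{\i}kme\c{s}e, ``On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2021, pp. 6485--6490.

\end{thebibliography}

\end{document}
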